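# A SQUARE-ROOT LAW FOR SCALABLE OFFLINE ROBUST REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Offline robust reinforcement learning (RL) seeks a policy that withstands model mismatch, using data from one environment. In a large state space a state is rarely seen twice, so model-free methods replace the worst-case transition by a conservative one-sample estimate. We determine how much conservatism is necessary. A learner with classes of value functions and density ratios must return a policy whose worst-case value at mismatch radius $R$ matches that of a benchmark at radius $\rho\ge R$. For total variation there is a sharp transition at $\rho=\sqrt R$. At or above it, a model-free algorithm succeeds with sample complexity independent of the number of states $S$ and of both radii, and the same holds for Wasserstein balls. Below it, every algorithm needs $S^{1-o(1)}$ samples at a fixed accuracy. With $k$ next-state samples per visit, the threshold is $\max\{R,\sqrt R/k\}$ up to a factor $O(\log(ek))$. For $l_\alpha$ balls with $\alpha>1$, and for KL and $\chi^2$ balls, no comparable enlargement of the radius makes ordinary offline data sufficient.

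## 1 INTRODUCTION

Offline RL learns a policy from a fixed dataset, and two requirements govern its usefulness. The first is **scalability**: with suitable function classes, the amount of data should not grow with the number of states. The second is **robustness**: the policy should perform well when the deployment dynamics differ from those that produced the data.

These requirements conflict. The worst-case value of a transition is a nonlinear function of its law, and in a large problem we see one sample from that law. Existing remedies assume a class containing the transition model (Blanchet et al., 2023) or the optimal dual variables (Panaganti et al., 2022).

Zhang et al. (2025) propose a simpler route, the double-pessimism principle. They subtract a penalty from the sampled next-state value so that its mean falls below the worst case. They argue that this suffices when the penalty is not overly conservative. Their analysis is tabular, and its benchmark is a relaxed uncertainty set that may contain signed kernels. This leaves a basic question:

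*How much extra pessimism is necessary and sufficient for robust offline RL to scale?*

We measure extra pessimism by the radius at which the benchmark is evaluated. Our contributions are as follows.

- **An Exact Threshold for Scalable Robustness.** For total variation (TV), the required sample size jumps from $O(1)$ to $S^{1-o(1)}$ when $\rho$ falls below $\sqrt R$. The upper bound holds for all transport costs bounded by one and uses no model class or dual class. The lower bound applies to all algorithms.
- **The Value of Repeated Samples.** With $k$ successors per visit, the threshold is $\max\{R,\sqrt R/k\}$ up to a logarithm in $k$. Hence no fixed number of successors improves the exponent $1/2$.
- **The Scope of the Principle.** If no sufficiently tight pessimistic estimate exists, then no algorithm scales. We use this to rule out $l_\alpha$ balls with $\alpha>1$, KL balls and $\chi^2$ balls.

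## 2 PRELIMINARIES

### 2.1 Uncertainty Sets

Let $\mathcal Y$ be a finite set of next states, $P\in\Delta(\mathcal Y)$ and $V\in[0,1]^{\mathcal Y}$. For a ball $\mathcal P_R(P)\subseteq\Delta(\mathcal Y)$ of radius $R$ around $P$, define

$$\sigma_R(P,V)=\min_{q\in\mathcal P_R(P)}qV .$$

A *transport ball* is specified by a cost $\ell:\mathcal Y^2\to[0,1]$ with $\ell(y,y)=0$. It contains the laws that can be coupled with $P$ at expected cost at most $R$. This includes 1-Wasserstein balls on spaces of diameter at most one. The cost $\mathbf 1\{y\ne y'\}$ gives the TV ball $\|q-P\|_1\le2R$, whose worst case moves the highest-valued mass $R$ to a minimizer of $V$.

We also consider the balls $\|q-P\|_\alpha\le R$, $\mathrm{KL}(q\|P)\le R$ and $\chi^2(q\|P)\le R$. In every case $\sigma_R(\cdot,V)$ is convex and lower semicontinuous on the simplex, hence continuous (Rockafellar, 1970, Theorem 10.2).

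### 2.2 Robust MDP

There are finite state sets $\mathcal S_1,\dots,\mathcal S_{H+1}$, a finite action set, deterministic rewards $r_h(s,a)\in[0,1]$, and nominal kernels $P_{h,s,a}\in\Delta(\mathcal S_{h+1})$. A known terminal payoff $V_{H+1}$ takes values in $[0,1]$. An adversary may replace each $P_{h,s,a}$, independently, by any element of its ball.

The robust value of a deterministic policy satisfies (Iyengar, 2005)

$$V^\pi_{R,h}(s)=r_h(s,\pi_h(s))+\sigma_R\big(P_{h,s,\pi_h(s)},V^\pi_{R,h+1}\big).\tag{1}$$

We scale rewards so that values lie in $[0,1]$. For any policy, $J_R(\pi)$ is its worst-case expected return from the initial distribution.

## 3 FORMULATION: TRADING RADIUS FOR SCALABILITY

Fix radii $0<R\le\rho$. The dataset consists of $n$ independent episodes of a behavior policy under the nominal kernel. The kernel, the behavior policy and the initial distribution are unknown. At each step we record $k$ independent successors $\mathbf y_h$ of $(s_h,a_h)$, and the episode continues from the first. **Ordinary offline data is the case $k=1$.** Let $\mu_h$ be the law of $(s_h,a_h)$.

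The learner has a finite set $\mathcal G$ of candidates $(\pi,f)$, where $\pi$ is deterministic, $f_h:\mathcal S_h\to[0,1]$ and $f_{H+1}=V_{H+1}$. A policy $\pi$ is *realized* if $(\pi,V^\pi_\rho)\in\mathcal G$. For example, a class of $Q$-functions gives candidates through its greedy policies. If it contains the optimal robust $Q$-function $Q^*_\rho$, then an optimal robust policy is realized.

We express coverage through density ratios, as Xie & Jiang (2020) and Jiang & Huang (2020) do for non-robust RL.

**Assumption 1.** *For each policy $\pi$ in $\mathcal G$, the learner has a finite class $\mathcal W_\pi$ and a number $C_\pi\ge1$. Every $w\in\mathcal W_\pi$ satisfies $0\le w_h\le C_\pi$, $\mathbb E_{\mu_h}w_h^2\le C_\pi$, and $w_h(s,a)=0$ for $a\ne\pi_h(s)$. For some $w\in\mathcal W_\pi$, the measures $w_h\mu_h$ are the occupancies of $\pi$ under a worst-case kernel of radius $R$.*

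Let $N$ be the number of triples $(\pi,f,w)$. The goal is to output any policy $\hat\pi$, possibly randomized, such that

$$J_R(\hat\pi)\ge J_\rho(\pi)-\epsilon\qquad\text{for every realized }\pi.\tag{2}$$

The case $\rho=R$ is the usual robust objective.

**Definition 1.** *The problem **needs $S^\gamma$ episodes at accuracy $\epsilon$** if the following holds for all large $S$. Every algorithm with $n\le S^\gamma$ violates (2) with probability at least $1/3$ on some instance that satisfies Assumption 1 and has $H=1$, $|\mathcal S_1|=S$, two actions, $N=2$, $C_\pi=2$, and $|\mathcal S_2|$ independent of $S$.*

## 4 PESSIMISTIC TARGETS

We extend the penalty of Zhang et al. (2025, Definition 1) in two ways. It may use $k$ samples, and it may depend on the current guess $c$ of the worst-case value. Write $P^k\psi$ for the mean of $\psi$ under $k$ independent draws from $P$.

**Definition 2.** *A function $\psi:\mathcal Y^k\to\mathbb R$ is a **target for $(V,c)$ with slack $\xi$** if*

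$$P^k\psi\le\sigma_R(P,V)\ \text{ for all }P,\qquad P^k\psi\ge c-\xi\ \text{ whenever }\sigma_\rho(P,V)=c.\tag{3}$$

The first condition is pessimism. The second says that a correct guess at radius $\rho$ loses at most $\xi$.

For TV, the estimate of Zhang et al. is $V(y)-R(\max V-\min V)$. Suppose $V$ spans $[0,1]$ and $P$ is a point mass of value $v$. The estimate has mean $v-R$, while $\sigma_\rho=(1-\rho)v$. Taking $v$ small shows that no choice of $\rho$ removes its slack.

Any family of targets $\psi_{V,c}$ with $|\psi_{V,c}|\le B$, where $B\ge1$, yields an algorithm.

**Algorithm 1** (Double-pessimistic policy selection).

1. For each triple $(\pi,f,w)$, let $\hat Z(\pi,f,w)$ be the average over episodes of
$$Z=f_1(s_1)+\sum_{h=1}^H w_h(s_h,a_h)\big[\psi_{f_{h+1},c_h}(\mathbf y_h)-c_h\big],\qquad c_h=f_h(s_h)-r_h(s_h,a_h).$$
2. Set $\iota=\log(2N/\delta)$ and $b(\pi)=5HB\big(\sqrt{C_\pi\iota/n}+C_\pi\iota/n\big)$.
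3. Output the policy of a candidate maximizing $\min_{w\in\mathcal W_\pi}\hat Z(\pi,f,w)-b(\pi)$.

**Lemma 1.** *If the targets have slack $\xi$, then with probability at least $1-\delta$, every realized $\pi$ satisfies*

$$J_R(\hat\pi)\ge J_\rho(\pi)-2b(\pi)-H\sqrt{C_\pi}\,\xi .$$

Only the coverage constant of the benchmark enters this bound. Conversely, targets are necessary.

**Lemma 2.** *Suppose some $(V,c)$ has no target with slack $\xi>0$. Then the problem needs $S^\gamma$ episodes at accuracy $\xi^2/40$ for every $\gamma<1/2$. For TV, if also $\min V=0$ and $0<c<1-\rho$, this holds for every $\gamma<1$.*

## 5 THE SQUARE-ROOT LAW FOR ORDINARY OFFLINE DATA

Our one-sample target reads the dual variable off the current guess. For $0<c-\min V\le1-\rho$, set

$$\psi_{V,c}(y)=\min_{y'}\{V(y')+\eta\,\ell(y,y')\}-R\eta,\qquad \eta=\frac{c-\min V}{\rho(1-\rho)}.\tag{4}$$

For other $c$, set $\psi_{V,c}\equiv\min V$. For TV with $\min V=0$, the target is $\min\{V(y),\eta\}-R\eta$.

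**Lemma 3.** *Let $k=1$ and $\rho<1$. If $\rho\ge\sqrt R$, then for every transport ball, (4) is a target with zero slack and $|\psi|\le1$. If $\rho<\sqrt R$, the least slack attainable for TV, uniformly over $(V,c)$, is exactly*

$$\xi_1=\frac{(\sqrt R-\rho)^2}{1-\rho}.$$

**Theorem 4 (Square-root law).** *Let $k=1$ and $0<R\le\rho<1$.*

*(a) If $\rho\ge\sqrt R$, then for every transport ball, Algorithm 1 with (4) satisfies, with probability at least $1-\delta$,*

$$J_R(\hat\pi)\ge J_\rho(\pi)-10H\left(\sqrt{\frac{C_\pi\iota}{n}}+\frac{C_\pi\iota}{n}\right)\qquad\text{for every realized }\pi .$$

*(b) If $\rho<\sqrt R$, then for TV and every $\gamma<1$, the problem needs $S^\gamma$ episodes at accuracy*

$$\epsilon_0=\frac{(\sqrt R-\rho)^4}{120R}.$$

*For $\gamma<1/2$, this holds even if the initial distribution is known and $Q^*_\rho$ lies in a known class of two functions.*

At or above the threshold, $O(H^2C_\pi\iota/\epsilon^2)$ episodes suffice to compete with $\pi$. Below it, the function classes save no power of $S$, because estimating each transition law separately solves the hard instances with $O(S)$ episodes.

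The square root has a simple source. In one environment, a fraction $\sqrt R$ of the states each succeed with probability $\sqrt R$. In another, every state succeeds with probability $R$. Single visits cannot distinguish them. An adversary of radius $R$ removes all success in the second environment, but needs radius $\sqrt R$ to do so in the first.

**Remark 1.** For $\rho\le\sqrt R/2$ we have $\epsilon_0\ge R/1920$. When $H=1$, choosing the candidate with the best nominal return loses at most $R$. In this range, no algorithm with $S^\gamma$ samples improves by more than a constant factor on ignoring the mismatch.

## 6 MULTIPLE SUCCESSORS AND OTHER UNCERTAINTY SETS

Extra successors shift the threshold without changing its exponent.

**Theorem 5.** *Let $k\ge1$ and $0<R\le\rho<1$.*

*(a) If $\rho\ge100\max\{R,\sqrt R/k\}$, then every transport ball has zero-slack targets bounded by a constant $B(k,\rho)$. Hence $O(H^2B^2C_\pi\iota/\epsilon^2)$ episodes suffice to compete with a realized $\pi$.*

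*(b) If $\rho\le10^{-7}\sqrt R/(k\log(ek))$, then for TV there is $\epsilon>0$ such that the problem needs $S^\gamma$ episodes at accuracy $\epsilon$ for every $\gamma<1$.*

For the other common balls, the benchmark radius cannot even tend to zero with $R$.

**Theorem 6.** *In each case below there is $\epsilon>0$ such that the problem needs $S^\gamma$ episodes at accuracy $\epsilon$ for every $\gamma<1/2$.*

*(a) $l_\alpha$ balls with $1<\alpha\le\infty$ and $0<R\le\rho<\rho_k$. Here $\rho_k>0$ depends only on $k$, and $\rho_1=1$.*

*(b) KL or $\chi^2$ balls with $k=1$ and any $0<R\le\rho<\infty$.*

## 7 RELATED WORK

### 7.1 Comparison with Prior Work

| Reference | Uncertainty set | Side information | Dependence on $S$ | Benchmark |
|---|---|---|---|---|
| Theorem 4(a) | Transport | Values, density ratios | None | Radius $\sqrt R$ |
| Theorem 4(b) | TV | Values, density ratios | At least $S^{1-o(1)}$ | Any radius in $[R,\sqrt R)$ |
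| Zhang et al. (2025) | $l_\alpha$ | None (tabular) | Linear | Signed relaxation |
| Panaganti et al. (2022) | TV | Values, dual variables | None | Radius $R$ |
| Blanchet et al. (2023) | TV, KL | Transition models | Through the model class | Radius $R$ |

Table 1: Guarantees for offline robust RL.

The rows use different side information, so their upper bounds do not imply one another. Panaganti et al., and Ghosh et al. (2025) in the online setting, assume a class that approximates the optimal dual variable at each state-action pair. Theorem 4 identifies what is possible with the information that suffices for non-robust RL, namely values and density ratios.

### 7.2 Other Related Works

**Model-free robust RL.** Liu et al. (2022) obtain unbiased targets from a random number of simulator calls. Jiao & Li (2026) give tabular robust Q-learning for TV from one trajectory. Wang & Zhang (2026) study an approximate scheme that updates from individual transitions. Zhou et al. (2023) design special uncertainty sets that suit function approximation. We keep the standard balls and quantify the cost in their own radius.

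**Techniques.** The weighted Bellman residual in Algorithm 1 follows Xie & Jiang (2020) and Jiang & Huang (2020). The transport dual is standard (Blanchet & Murthy, 2019). Mixtures over a level set are a classical obstruction to elicitation (Gneiting, 2011), extended to several observations by Casalaina-Martin et al. (2017). Foster et al. (2022) hide state types in a large state space to prove offline RL lower bounds. Our masking of repeated visits adapts moment matching for distribution properties (Raskhodnikova et al., 2009; Wu & Yang, 2016). To our knowledge, the targets and the thresholds in the radius are new.

## 8 CONCLUSION

We determined the extra pessimism that scalable offline robust RL requires when values and density ratios are realizable. For TV, the benchmark radius must grow from $R$ to exactly $\sqrt R$, and a clipped one-sample target attains this.

Our results are statistical, assume deterministic rewards, and have three further limits. Theorem 5 leaves a logarithmic gap in $k$, and its constant $B$ may be exponential in $k$ or larger. The lower bounds for $\gamma\ge1/2$ use an unknown initial distribution. Except where Theorem 4(b) says otherwise, the hard instances realize the benchmark policy rather than $Q^*_\rho$.

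## A ANALYSIS OF PESSIMISTIC TARGETS

### A.1 Notation

For fixed $(V,c)$, write $\sigma_R(P)=\sigma_R(P,V)$ and $L=\{P:\sigma_\rho(P)=c\}$. A *hard pair with gap $\xi$* consists of finitely supported laws $\nu_0,\nu_1$ on $\Delta(\mathcal Y)$ such that

$$\nu_1(L)=1,\qquad \mathbb E_{\nu_0}\sigma_R\le c-\xi,\qquad \mathbb E_{\nu_0}P^{\otimes k}=\mathbb E_{\nu_1}P^{\otimes k}.$$

Averaging (3) over a hard pair shows that every target has slack at least $\xi$.

### A.2 Proof of Lemma 1

Since $|c_h|\le1$, we have $|Z|\le3HBC_\pi$ and $(\mathbb EZ^2)^{1/2}\le3HB\sqrt{C_\pi}$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$ all triples satisfy $|\hat Z-\mathbb EZ|\le b(\pi)$.

Fix a candidate. Let $w$ be the weight from Assumption 1, with worst-case kernel $P'$. Pessimism gives $P_{h,s,a}^k\psi\le\sigma_R(P_{h,s,a},f_{h+1})\le P'_{h,s,a}f_{h+1}$. Therefore

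$$\mathbb EZ\le\mathbb E^{\pi,P'}\Big[f_1(s_1)+\sum_h\big(r_h+f_{h+1}(s_{h+1})-f_h(s_h)\big)\Big]=J_R(\pi).$$

So the score of each candidate in Step 3 is at most its $J_R$.

Now let $f=V^\pi_\rho$. By (1), $c_h=\sigma_\rho(P_{h,s_h,a_h},f_{h+1})$ wherever $w_h>0$. For every $w\in\mathcal W_\pi$, (3) then gives

$$\mathbb EZ\ge J_\rho(\pi)-\xi\sum_h\mathbb E_{\mu_h}w_h\ge J_\rho(\pi)-H\sqrt{C_\pi}\,\xi .$$

This candidate scores at least the right side minus $2b(\pi)$, and the selected candidate scores no less. ∎

### A.3 Lemmas for Lemma 2

**Lemma 7.** *If $(V,c)$ has no target with slack $\xi>0$, then it has a hard pair with gap $\xi$.*

*Proof.* The set $L$ is nonempty, since otherwise $\psi\equiv\min V$ is a target. Consider the compact convex sets

$$K_0=\operatorname{conv}\{(P^{\otimes k},u):\sigma_R(P)\le u\le2\},\qquad K_1=\operatorname{conv}\{(P^{\otimes k},c-\xi):P\in L\}.$$

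A common point gives a hard pair. Otherwise some linear function $\langle\psi,M\rangle-\theta u$ is below a constant $a$ on $K_0$ and above $a$ on $K_1$. Comparing $(P^{\otimes k},2)$ with $(P^{\otimes k},c-\xi)$ for $P\in L$ shows that $\theta>0$. After rescaling to $\theta=1$, the function $\psi-a$ satisfies (3), a contradiction. ∎

In the next lemma, $t$ is the relative frequency with which a state is visited.

**Lemma 8.** *Let $\xi>0$, and let $\Lambda_0,\Lambda_1$ be finitely supported laws of $(t,P)\in[1,\infty)\times\Delta(\mathcal Y)$. Suppose that $P\in L$ under $\Lambda_1$, that $\mathbb E_{\Lambda_0}\sigma_R\le c-\xi$, and that*

$$\mathbb E_{\Lambda_0}\big[t^{j-1}P^{\otimes jk}\big]=\mathbb E_{\Lambda_1}\big[t^{j-1}P^{\otimes jk}\big],\qquad j=1,\dots,m.\tag{5}$$

*Put $\Gamma_i=\mathbb E_{\Lambda_i}\sigma_R-c+\xi/2$. Then for every $\gamma<m/(m+1)$, the problem needs $S^\gamma$ episodes at accuracy $\xi^2/(10\Gamma_1)$.*

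*Proof.* We have $c-\xi\ge\min V$ and $\sigma_R\ge\sigma_\rho$. Hence $\Gamma_0\le-\xi/2$ and $\xi/2\le\Gamma_1\le1$.

**Step 1: the instances.** Take $\mathcal S_1=[S]$ and $\mathcal S_2=\mathcal Y$, with terminal payoff $V$. There are two actions.

- The *safe* action earns $c-\xi/2-\min V$ and moves to a minimizer of $V$. Its robust value is $c-\xi/2$ at every radius.
- The *risky* action earns zero and moves according to $P_s$.

The behavior policy is uniform. The candidates are "always safe" with $f_1\equiv c-\xi/2$ and "always risky" with $f_1\equiv c$. Each has the single weight $2\cdot\mathbf 1\{a=\pi(s)\}$, so Assumption 1 holds with $C_\pi=2$.

In world $i\in\{0,1\}$, draw the pairs $(t_s,P_s)$ independently. Each atom $(t,P)$ of $\Lambda_i$ has probability $\Lambda_i(t,P)/t$. With the remaining probability, $t_s=0$ and $P_s$ is a fixed element of $L$. Thus, for every function $g$,

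$$\mathbb E[t_s\,g(t_s,P_s)]=\mathbb E_{\Lambda_i}g.\tag{6}$$

The initial distribution is proportional to $(t_s)$, and $S^{-1}\sum_st_s\to1$ in probability. The safe policy is always realized. The risky policy is realized in world 1.

**Step 2: the worlds are indistinguishable.** We may assume $\gamma>0$ and $n=\lfloor S^\gamma\rfloor$. Let $\lambda=2n/S$. Draw $\mathrm{Poisson}(\lambda t_s)$ episodes from each state $s$ and shuffle them. With probability $1-o(1)$ there are at least $n$. Given this event and the instance, the first $n$ form an i.i.d. dataset, which we pass to the learner.

The record of one state is a sequence $\omega$ of episodes. If $\omega$ has length $j$, its probability is

$$\mathbb E\Big[e^{-\lambda t_s}\frac{(\lambda t_s)^j}{j!}q_\omega(P_s)\Big]=\sum_{l\ge0}\frac{(-1)^l\lambda^{j+l}}{j!\,l!}\,\mathbb E\big[t_s^{j+l}q_\omega(P_s)\big].$$

Here $q_\omega(P)\ge0$ is linear in $P^{\otimes jk}$ and sums to one over records of length $j$. By (5), (6) and marginalization, the terms with $j+l\le m$ agree in the two worlds.

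Let $T$ be the largest possible $t_s$. The two laws of one record are within total variation $\sum_{l>m}(2\lambda T)^l/l!$. Records are independent across states, so the two laws of the data are within $O(S\lambda^{m+1})=o(1)$.

**Step 3: the loss.** Let $p=S^{-1}\sum_s\hat\pi(\text{risky}\mid s)$. We have

$$J_R(\hat\pi)=c-\frac\xi2+\frac{\sum_st_s\,\hat\pi(\text{risky}\mid s)\,\big(\sigma_R(P_s)-c+\xi/2\big)}{\sum_st_s}.$$

With high probability only $o(S)$ states are visited. Given the data, the pairs at unvisited states are independent. Their law is the prior tilted by $e^{-\lambda t}=1-o(1)$. Chebyshev's inequality and (6) therefore give, in world $i$ and uniformly over learners,

$$J_R(\hat\pi)=c-\xi/2+p\,\Gamma_i+o_{\mathbb P}(1).$$

If $p\le\xi/(4\Gamma_1)$, then in world 1 the learner trails the risky benchmark by at least $\xi/4-o_{\mathbb P}(1)$. Otherwise, in world 0 it trails the safe benchmark by at least $\xi^2/(8\Gamma_1)-o_{\mathbb P}(1)$. Both constants exceed $\xi^2/(10\Gamma_1)$. By Step 2, one of these failures has probability at least $1/2-o(1)$ in its world. Averaging over the prior yields a fixed bad instance. ∎

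The next lemma adds frequently visited states of negligible total mass. They mask the information carried by repeated visits.

**Lemma 9.** *Consider TV with $\min V=0$ and $0<c<1-\rho$, and let $(\nu_0,\nu_1)$ be a hard pair. Fix $m\ge2$. After enlarging $\mathcal Y$, there are finitely supported laws $\Lambda_0,\Lambda_1$ that satisfy (5) and have $P\in L$ under $\Lambda_1$. Moreover, each $\Lambda_i$ can be made arbitrarily close to $\delta_1\otimes\nu_i$ in total variation.*

*Proof.* Add $mk+1$ outcomes with distinct new values $v_l\in(c/(1-\rho),1)$. This does not change the robust values of the existing laws.

Consider the law with mass $\rho+c/v_l$ at value $v_l$ and the rest at value $0$. It lies in $L$, and near it $\sigma_\rho(P)=P\min(V,v_l)-\rho v_l$. The hyperplane $P\min(V,v_l)=c+\rho v_l$ meets the interior of the simplex, so $L$ contains a relatively open piece of it. These $mk+1$ hyperplanes are distinct. Hence a polynomial of degree at most $mk$ that vanishes on $L$ vanishes on the simplex. By linear algebra, some finitely supported signed measure $\zeta$ on $L$ satisfies

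$$\int P^{\otimes mk}\,d\zeta=\int P^{\otimes mk}\,d\nu_0 .$$

For $T\ge1$, let $\theta$ be the signed measure on $\{T,2T,\dots,(m-1)T\}$ with $\int t^j\,d\theta=1$ for $j=1,\dots,m-1$. Its weights solve the Vandermonde system $\sum_l\theta_l\,l^j=T^{-j}$, so they tend to zero as $T\to\infty$.

The signed measure $E=\theta\otimes(\zeta-\nu_1)$ has total mass zero and is supported on $\{P\in L\}$. Write $E=E_+-E_-$, where both parts have mass $a$. Then $a\to0$ as $T\to\infty$. Define

$$\Lambda_0=\frac{\delta_1\otimes\nu_0+E_-}{1+a},\qquad \Lambda_1=\frac{\delta_1\otimes\nu_1+E_+}{1+a}.$$

For $j\le m$, the two sides of (5) differ by

$$\frac{1-\int t^{j-1}d\theta}{1+a}\int P^{\otimes jk}\,d(\nu_0-\nu_1).$$

The second factor vanishes for $j=1$, and the first vanishes for $j\ge2$. ∎

### A.4 Proof of Lemma 2

Lemma 7 gives a hard pair. For $\gamma<1/2$, apply Lemma 8 with $m=1$ and $\Lambda_i=\delta_1\otimes\nu_i$. For TV and $\gamma<1$, choose $m\ge2$ with $m/(m+1)>\gamma$. Take the laws of Lemma 9 close enough to retain gap $\xi/2$, and apply Lemma 8. Since $\Gamma_1\le1$, the resulting loss is at least $\xi^2/40$. ∎

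## B ANALYSIS OF THE ONE-SAMPLE SETTING

### B.1 Notation

By translation, assume $\min V=0$. A transport ball of radius $\rho$ allows moving a fraction $\rho$ of $P$ to a minimizer of $V$, so $0\le\sigma_\rho\le1-\rho$. For $c\notin(0,1-\rho]$, the zero function is therefore a target with zero slack. Assume from now on that $c\in(0,1-\rho]$.

Let $V^\eta(y)=\min_{y'}\{V(y')+\eta\ell(y,y')\}$ and $\phi(\eta)=PV^\eta$. Linear programming duality gives

$$\sigma_R(P)=\max_{\eta\ge0}\{\phi(\eta)-R\eta\}.\tag{7}$$

The function $\phi$ is concave and nondecreasing, and $\phi(0)=0$. Its right derivative is $G(\eta)=Pg_\eta$, where $g_\eta(y)\in[0,1]$ is the right derivative of $V^\eta(y)$. Consequently

$$\phi(\eta)\le\eta,\qquad \sigma_R(P)=\int_0^\infty(G(\eta)-R)_+\,d\eta.\tag{8}$$

### B.2 Proof of Lemma 3

By (7), $V^\eta-R\eta$ is pessimistic for every $\eta\ge0$. Let $P\in L$, and let $\eta^*$ be optimal in (7) at radius $\rho$. Then $c+\rho\eta^*=\phi(\eta^*)\le\eta^*$. This gives $\eta^*\ge c/(1-\rho)$, and hence $\phi(\eta^*)\ge c/(1-\rho)$. Using monotonicity for $\eta\ge\eta^*$ and concavity for $\eta<\eta^*$, we obtain

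$$\phi(\eta)\ge\min\Big\{\frac c{1-\rho},\ \eta\Big(\rho+\frac c{\eta^*}\Big)\Big\}.\tag{9}$$

**Case 1: $\rho\ge\sqrt R$.** For $\eta=c/(\rho(1-\rho))$, (9) gives $\phi(\eta)\ge\rho\eta$. Thus $\phi(\eta)-R\eta\ge(\rho-\rho^2)\eta=c$. Also $R\eta\le R/\rho\le1$, so $|\psi|\le1$.

**Case 2: $\rho<\sqrt R$, upper bound.** For TV, $\phi$ is constant on $[1,\infty)$, so $\eta^*\le1$. Choose $\eta=c/((1-\rho)(c+\rho))$. Then (9) gives $\phi(\eta)\ge c/(1-\rho)$. With $u=c+\rho$, the slack is at most

$$\frac{(u-\rho)(R/u-\rho)}{1-\rho}=\frac{R+\rho^2-\rho(u+R/u)}{1-\rho}\le\xi_1 .$$

**Case 2: lower bound.** Let $c=\sqrt R-\rho$ and $v=c/(1-\rho)$. Take three outcomes with values $0,v,1$, and set

$$P_1=\delta_v,\qquad P_2=\sqrt R\,\delta_1+(1-\sqrt R)\,\delta_0 .$$

Both laws lie in $L$. Let $\nu_1$ select $P_2$ with probability $\sqrt R$ and $P_1$ otherwise. Let $\nu_0$ be the point mass at their mean $\bar P$. This law has mass exactly $R$ at value $1$, so $\sigma_R(\bar P)=(1-\sqrt R)v=c-\xi_1$. Hence $(\nu_0,\nu_1)$ is a hard pair with gap $\xi_1$. ∎

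### B.3 Proof of Theorem 4

Part (a) follows from Lemmas 1 and 3 with $B=1$ and $\xi=0$.

For part (b), use the hard pair above. Since $v\le\sqrt R$, we have $\xi_1=cv\le R$ and

$$\mathbb E_{\nu_1}\sigma_R-c=(\rho-R)\big((1-\sqrt R)v+\sqrt R\big)\le2R .$$

For each $m\ge2$, Lemma 9 gives laws with gap $\xi_1/2$ and $\Gamma_1\le3R$. Lemma 8 then applies at accuracy $\xi_1^2/(120R)\ge\epsilon_0$.

For $\gamma<1/2$, take $\Lambda_i=\delta_1\otimes\nu_i$ instead. The initial distribution is then uniform. Moreover, $Q^*_\rho(\cdot,\text{risky})$ is the constant $\sigma_\rho(\bar P)$ in world 0 and the constant $c$ in world 1. So $Q^*_\rho$ lies in a known class of two functions. ∎

## C ANALYSIS OF THE MULTI-SAMPLE SETTING

### C.1 Proof of Theorem 5(a)

We use the notation of Appendix B.1. The plan is to replace $(g-R)_+$ in (8) by a polynomial in $g$, chosen separately for each value of the dual variable.

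**Step 1: two polynomial families.** For odd $m$, define $F_m$ by $F_m(\sin^2\theta)=\big(\sin m\theta/(m\sin\theta)\big)^2$. It has degree $m-1$ and is the square of a real polynomial. For $z\in[0,1]$,

$$F_m(z)\le1,\qquad zF_m(z)\le m^{-2},\qquad 1-F_m(z)\le m^2z/3 .$$

The last bound follows from $1-F_m=2m^{-2}\sum_{i,l=1}^m\sin^2((i-l)\theta)$ and $|\sin j\theta|\le|j\sin\theta|$.

For odd $j$, let $M_j(u)$ be the polynomial $\Pr(\mathrm{Bin}(2j-1,u)\ge j)$. Its derivative is a positive multiple of $(u(1-u))^{j-1}$, so it is nondecreasing on $\mathbb R$. For $u\in[0,1]$, a union bound and Markov's inequality give

$$M_j(u)\le(4u)^j,\qquad 1-M_j(1-u)=M_j(u)\le2u .$$

**Step 2: the polynomial at scale $v$.** For $0<v\le2/\rho$, let $m_v$ be the least odd integer with $m_v^2\ge24/(\rho v)$. Then $m_v\le8/\sqrt{\rho v}$. Let $j_v$ be the largest positive odd integer with $2j_vm_v\le k$, and set

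$$p_v(g)=(g-R)\,M_{j_v}\big(1-F_{m_v}(gv/3)\big).$$

If no such integer exists, set $j_v=0$ and $p_v(g)=g-R$. In both cases $\deg p_v\le k$ and $j_v\ge k\sqrt{\rho v}/16-2$. We claim that:

1. $p_v(g)\le(g-R)_+$ for all $g\ge0$;
2. $p_v(g)\ge g-\rho/2$ for $R\le g\le3/v$;
3. $p_v(g)\ge-R\,2^{-j_v}$ for $0\le g\le3/v$.

These are immediate when $j_v=0$. Otherwise, the factor $M_{j_v}(\cdot)$ is at most one everywhere and is nonnegative for $g\in[0,3/v]\supseteq[0,R]$. This proves the first claim, and the third for $g\ge R$. For the second,

$$g-p_v(g)\le R+2gF_{m_v}(gv/3)\le R+\frac6{vm_v^2}\le\frac\rho2 .$$

For $g\le R$ we have $4(1-F_{m_v}(gv/3))\le256R/(9\rho)\le1/2$, which completes the third.

The hypothesis on $\rho$ also gives

$$\int_0^{2/\rho}R\,2^{-j_v}\,dv\le4R\int_0^\infty2^{-k\sqrt{\rho v}/16}\,dv=\frac{2048R}{k^2\rho(\log2)^2}\le\frac\rho2.\tag{10}$$

**Step 3: the target.** Define

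$$\Psi(P)=c\int_0^{2/\rho}p_v\big(G(cv)\big)\,dv .$$

Replacing each power $G(cv)^i$ by $\prod_{l\le i}g_{cv}(y_l)$ gives a function $\psi$ with $P^k\psi=\Psi(P)$. Only finitely many pairs $(j_v,m_v)$ with $j_v>0$ occur, and $v\le2/\rho$. So $|\psi|$ is bounded in terms of $k$ and $\rho$. The first claim and (8) give $\Psi\le\sigma_R$.

Let $P\in L$ and $v^*=\sup\{v:G(cv)>\rho\}$. By (8), $\int_0^{v^*}(G(cv)-\rho)\,dv=1$, so $v^*\ge1$. Since $G$ is nonincreasing, $G(cv)\le\rho+1/v\le3/v$ for $v\le2/\rho$.

If $v^*\ge2/\rho$, the second claim gives $\Psi\ge c\cdot(2/\rho)(\rho/2)=c$. Otherwise, apply the second claim on $(0,v^*)$ and the third on $(v^*,2/\rho]$. With (10),

$$\Psi/c\ge1+\rho v^*/2-\rho/2\ge1 .$$

So $\psi$ has zero slack, and Lemma 1 gives the sample complexity. ∎

### C.2 Proof of Theorem 5(b)

We use three classical facts. In the first two, $q$ is a real polynomial of degree at most $k$ with $|q|\le1$ on $[-1,1]$.

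- **Chebyshev.** For $u\ge0$, $|q(\pm(1+u))|\le\min\{e^{k\sqrt{2u}},(2+2u)^k\}$.
- **Markov.** $|q'|\le k^2$ on $[-1,1]$.
- **Poisson.** Let $F$ be rational with no pole in the closed upper half-plane, and let $X$ be standard Cauchy. For $\operatorname{Im}s\ge0$, $\log|F(s)|\le\mathbb E\log|F(\operatorname{Re}s+X\operatorname{Im}s)|$.

Set

$$\lambda=\frac1{100k\log(ek)},\qquad\beta=\frac{\lambda^2}{512},\qquad D=\frac\beta{1000\rho},\qquad\tau=RD .$$

The hypothesis and $R\le\rho$ give $500\rho\le\tau\le\beta/1000$ and $D\ge500$.

Let $W(x)=xe^{4k\sqrt x}$. Choose a finite set $\mathcal X\subset[\beta,1/4]$ such that every polynomial $q$ of degree at most $k$ satisfies

$$\max_{[\beta,1/4]}|q|/W\le2\max_{\mathcal X}|q|/W.\tag{11}$$

A sufficiently fine grid works, because the unit ball of a finite-dimensional space of continuous functions is equicontinuous.

Take outcomes with values $0$, $2$, $D$, and $x/\rho$ for $x\in\mathcal X$. Set $c=1$. We rescale the values into $[0,1]$ at the end. Suppose that $\psi$ is a target with slack $\xi=\tau/6$, and put $\Psi(P)=P^k\psi-1+\xi$. Then

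$$\Psi\ge0\ \text{ on }L,\qquad\Psi\le\sigma_R-1+\xi\ \text{ everywhere}.\tag{12}$$

Let $P_{x,z}$ have mass $z/D$ at value $D$, mass $(1+x-z)/2$ at value $2$, and the rest at value $0$. Its mean is $1+x$. The function $\Phi(x,z)=\Psi(P_{x,z})$ is a polynomial of degree at most $k$. We show that $\Phi$ is too smooth near the origin to satisfy (12).

**Step 1: a bound on the real axis.** Fix $z\in[0,1/2]$ and $x\in\mathcal X$. For $u\in[0,1/2]$, modify $P_{x,z}$ by adding mass $u\rho/x$ at value $x/\rho$, removing mass $u/2$ from value $2$, and adjusting the mass at $0$. The result is a probability law that is affine in $u$ and has mean $1+x$.

For $u\ge x$, its top outcome has mass at least $\rho$. Its robust value at radius $\rho$ is then $(1+x)-\rho(x/\rho)=1$. So (12) gives $0\le\Psi\le x+\xi\le2x$ for $u\in[x,1/2]$.

Chebyshev's bound extrapolates this to $u=0$ and gives $|\Phi(x,z)|\le2W(x)$. By (11), $|\Phi(x,z)|\le4W(x)$ on all of $[\beta,1/4]$. Extrapolating from $[1/8,1/4]$ gives $|\Phi(x,z)|\le(32e^2x)^k$ for $x\ge1/4$. Together, these imply

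$$|\Phi(x,z)|\le4x\,(1+16\sqrt x)^{2k}\qquad\text{for all }x\ge\beta.\tag{13}$$

**Step 2: a bound on a disc.** Let $F(s)=\Phi(\beta+s^2,z)/(s+i\sqrt\beta)^2$. For real $s$, (13) gives $|F(s)|\le4(1+\lambda+16|s|)^{2k}$. Since $\Pr(|X|>t)\le\min\{1,1/t\}$,

$$\mathbb E\log(1+\lambda|X|)=\int_0^\infty\frac{\lambda\Pr(|X|>t)}{1+\lambda t}\,dt\le\lambda\big(2+\log(1/\lambda)\big).$$

For $\operatorname{Im}s\ge0$ and $|s|\le\sqrt{2\beta}=\lambda/16$, the Poisson inequality therefore gives

$$\log|F(s)|\le\log4+2k\lambda\big(4+\log(1/\lambda)\big)\le\log4+0.18 .$$

Every complex $x$ with $|x|\le\beta$ equals $\beta+s^2$ for such an $s$. Hence

$$|\Phi(x,z)|\le4e^{0.18}(1+\sqrt2)^2\beta\le30\beta\qquad\text{for }|x|\le\beta,\ z\in[0,1/2].\tag{14}$$

**Step 3: the contradiction.** By (14) and Cauchy's estimates, the coefficient of $x^j$ in $\Phi(x,0)$ has magnitude at most $30\beta^{1-j}$. Summing geometric series gives

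$$|\Phi(2\rho,0)-\Phi(0,0)|\le61\rho\le\frac\tau8,\qquad\Phi(\tau,0)+\Phi(-\tau,0)-2\Phi(0,0)\ge-\frac\tau{10}.\tag{15}$$

Markov's inequality in the variable $z$ gives $|\Phi(\tau,\tau)-\Phi(\tau,0)|\le120k^2\beta\tau\le\tau/4$. Now apply (12) to three laws.

- $P_{2\rho,0}$ lies in $L$. Hence $\Phi(2\rho,0)\ge0$ and $\Phi(0,0)\ge-\tau/8$.
- $P_{-\tau,0}$ has mean $1-\tau$. Hence $\Phi(-\tau,0)\le\xi-\tau$.
- $P_{\tau,\tau}$ has mass $R$ at value $D$, so $\sigma_R=1$. Hence $\Phi(\tau,\tau)\le\xi$ and $\Phi(\tau,0)\le\xi+\tau/4$.

The second difference in (15) is thus at most $2\xi-\tau/2=-\tau/6$, a contradiction.

Finally, multiply all values by $4\rho$. Then $V\in[0,1]^{\mathcal Y}$, $\min V=0$ and $c=4\rho<1-\rho$. No target has slack $4\rho\tau/6$, so Lemma 2 completes the proof. ∎

## D PROOF OF THEOREM 6

By Lemma 2, it suffices to bound the slack away from zero for one pair $(V,c)$.

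**Part (a).** Take $M\ge k$ outcomes of value one and $M$ of value zero, with $M$ so large that $(2M)^{1/\alpha}/M\le R$. The uniform law $\bar P$ on the outcomes of value one then has $\sigma_R(\bar P)=0$.

For a set $I$ of $k$ outcomes of value one, let $\Delta_I$ be the set of laws on $I$ whose masses are all at least $1/(2k)$. If $k\ge2$, assume $\rho\le1/(2k)$. Each coordinate can move by at most $\rho$, so the feasible perturbations are the same for all $P\in\Delta_I$. For $k=1$ this holds for every $\rho$, because $\Delta_I$ is a single point. By symmetry, $\sigma_\rho$ equals one constant $c\ge1-k\rho$ on all the sets $\Delta_I$.

Let $\psi$ be a target for $(V,c)$ with slack $\xi$. We may assume that it is symmetric in its arguments. By (3), $|P^k\psi-1|\le k\rho+\xi$ on $\Delta_I$. A symmetric function on $I^k$ is determined by its means under the laws in $\Delta_I$. Equivalence of norms therefore gives $|\psi-1|\le K_k(k\rho+\xi)$ on $I^k$, where $K_k$ depends only on $k$ and $K_1=1$.

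Every $k$-tuple of outcomes of value one lies in some $I^k$. Thus

$$1-K_k(k\rho+\xi)\le\bar P^k\psi\le0,$$

so $\xi\ge1/K_k-k\rho$. Take $\rho_1=1$, and $\rho_k=\min\{1/(2k),1/(kK_k)\}$ for $k\ge2$.

**Part (b).** Write $\mathsf D$ for either divergence. Take outcomes with values $0,\tfrac12,1$, and let $c=\tfrac12$. The ball around $P_1=\delta_{1/2}$ is a single point, so $P_1\in L$. Choose $p\in(0,\tfrac12)$ with $\mathsf D(\mathrm{Ber}(\tfrac12)\|\mathrm{Ber}(p))=\rho$. Then $P_2=p\delta_0+(1-p)\delta_1$ also lies in $L$.

Let $\bar P=(1-t)P_1+tP_2$ and $q=(1-t)P_1+t\delta_0$. For small $t>0$, convexity gives $\mathsf D(q\|\bar P)\le t\,\mathsf D(\delta_0\|P_2)\le R$. Hence $\sigma_R(\bar P)\le(1-t)/2$. A one-sample target with slack $\xi$ has $\bar P\psi\ge\tfrac12-\xi$ by linearity, so $\xi\ge t/2$. ∎
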